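\documentclass[a4paper]{article}
\usepackage[left=2.5cm,right=2.5cm]{geometry}
\usepackage{amsmath,amsthm,amssymb,booktabs,enumerate}
\usepackage[colorlinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\DeclareMathOperator{\cost}{cost}
\newcommand{\cfix}{c_{\mathrm{fix}}}
\newcommand{\dfix}{d_{\mathrm{fix}}}
\newcommand{\fmin}{f^{\min}}
\newcommand{\fmax}{f^{\max}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\LPAL}{\textup{(LPAL)}}

\title{Line Planning on All Lines:\\ Linear Inapproximability and the Role of Treewidth}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In line planning on all lines, every simple path of a network with $n$ stations may be operated, and frequency bounds on the edges must be met at minimum cost. Heinrich, Schiewe and Seebach excluded the approximation ratio $n^{1-\epsilon}$ unless $P=NP$. They also gave a pseudo-polynomial algorithm for trees without frequency-independent costs. We improve both results. Unless $P=NP$, the best ratio achievable in polynomial time is $\Theta(n)$, even for maximum degree three. For instances without frequency-independent costs, we determine the complexity for every bound on the treewidth: trees can be solved with $\cO(n^2\log^2 n)$ arithmetic operations whatever the frequencies, treewidth two is NP-complete, and every fixed treewidth admits a pseudo-polynomial algorithm and a fully polynomial-time approximation scheme.
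\end{abstract}

\section{Introduction}

A public transport operator has to decide along which paths its vehicles run, and how often. These paths are the \emph{lines}, and together with their frequencies they form a \emph{line concept}. Most models select the lines from a pool that is fixed beforehand, so good solutions may be lost before the optimization starts. The \emph{line planning on all lines problem} \LPAL{} avoids this loss by admitting every simple path. We study how well this problem can be approximated and on which networks it can be solved efficiently.

\medskip\noindent\textbf{Literature review.}
Pool-based models are surveyed in \cite{survey}. Lines are generated during the optimization in \cite{BGP}, and the construction of pools is studied in \cite{GHS}.

Our starting point is the work of Heinrich, Schiewe and Seebach \cite{HSS22}. They show that a frequency-independent cost $\dfix>0$ per line makes \LPAL{} NP-hard on paths and stars. For $\dfix=0$, and assuming $P\neq NP$, they exclude the approximation ratio $n^{1-\epsilon}$ in general, and every constant ratio when there are no upper frequency bounds. On trees with $\dfix=0$ and upper bounds at most $\hat f$, they compute the optimal value in time $\cO(n\hat f^3)$ and an optimal line concept in time $\cO(n^3\hat f^3)$. They obtain polynomial time for stars, and for trees whose lower and upper bounds coincide. They ask whether \LPAL{} is in NP, whether the case $\dfix=0$ is polynomial on trees and (pseudo-)polynomial for bounded treewidth, and which restrictions permit a constant ratio.

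In \cite{HSS23}, the same authors give a fixed-parameter algorithm whose parameter combines the treewidth, the maximum degree and $\hat f$. Related unweighted problems have also been studied. Foucaud et al.\ \cite{FMMR} cover the vertices of a graph of fixed treewidth by a minimum number of paths in polynomial time. Masa\v{r}\'ik et al.\ \cite{MWY} partition the edges of a subcubic graph into a minimum number of paths in polynomial time.

\medskip\noindent\textbf{Our contribution.}
We raise the inapproximability bound from $n^{1-\epsilon}$ to $\Omega(n)$, which is tight. Without upper frequency bounds we exclude the ratio $2^{(\log n)^{1-\epsilon}}$, under the stronger assumption that NP has no quasi-polynomial algorithms.

For $\dfix=0$, we replace the pseudo-polynomial algorithm for trees by a strongly polynomial one. This does not extend to treewidth two unless $P=NP$: the problem is NP-hard on subcubic graphs whose only cycles are triangles. Still, every fixed treewidth allows a pseudo-polynomial algorithm and a fully polynomial-time approximation scheme (FPTAS), with no restriction on degrees or frequencies. The exponents of these two algorithms grow with the treewidth. We show that this is unavoidable unless $\mathrm{FPT}=\mathrm{W[1]}$, and that under the same assumption neither the degree nor $\hat f$ can be removed from the parameter of \cite{HSS23}.

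We also show that \LPAL{} is in NP. Thus we answer the first three questions of \cite{HSS22} and give a sufficient restriction for the fourth. Table~\ref{tab} summarizes the improvements.

\begin{table}[h]
\centering\small
\begin{tabular}{p{0.17\textwidth}p{0.31\textwidth}p{0.42\textwidth}}
\toprule
setting & known \cite{HSS22,HSS23} & this paper\\
\midrule
general graphs & no ratio $n^{1-\epsilon}$ & best ratio is $\Theta(n)$ (Theorem~\ref{thm:linear})\\
\addlinespace
$\fmax\equiv\infty$ & no constant ratio & no ratio $2^{(\log n)^{1-\epsilon}}$ (Theorem~\ref{thm:infty})\\
\addlinespace
trees & $\cO(n^3\hat f^3)$, value in $\cO(n\hat f^3)$ & $\cO(n^2\log^2 n)$ (Theorem~\ref{thm:trees})\\
\addlinespace
treewidth $k\geq2$ & polynomial if $k$, the degree and $\hat f$ are fixed & for fixed $k$: NP-complete (Theorem~\ref{thm:cactus}), pseudo-polynomial, FPTAS (Theorem~\ref{thm:tw})\\
\bottomrule
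\end{tabular}
\caption{Results for $\dfix=0$. The inapproximability results assume $P\neq NP$, except for Theorem~\ref{thm:infty}, which assumes that NP has no quasi-polynomial algorithms.}\label{tab}
\end{table}

\medskip\noindent\textbf{Outline.}
Section~\ref{sec:prelim} defines the problem and proves membership in NP. Sections~\ref{sec:hard} and~\ref{sec:approx} contain the hardness results. The algorithms for trees and for bounded treewidth follow in Sections~\ref{sec:trees} and~\ref{sec:tw}.

\section{Preliminaries}\label{sec:prelim}

\noindent\textbf{Graph theory.}
A graph $G=(V,E)$ is simple and undirected, with $n$ vertices and $m\geq1$ edges. It is \emph{subcubic} if no degree exceeds three. For treewidth, pathwidth and parameterized complexity we refer to \cite{book}. Logarithms are binary.

\medskip\noindent\textbf{Line planning.}
We use the model of \cite{HSS22}. An instance consists of a graph $G$, nonnegative rational costs $\dfix$, $\cfix$ and $(c_e)_{e\in E}$, and integer bounds $0\leq\fmin_e\leq\fmax_e$, where $\fmax_e=\infty$ is allowed. Numbers are encoded in binary unless stated otherwise. We write $D=\sum_e\fmin_e$.

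A \emph{line} is a simple path with at least one edge. A \emph{line concept} $(\cL,f)$ assigns a positive integer frequency $f_\ell$ to each line of a set $\cL$. We often view it as a multiset containing $f_\ell$ copies of $\ell$. Its \emph{total frequency} is $|f|=\sum_\ell f_\ell$, and the \emph{load} of an edge is $F_e=\sum_{\ell\ni e}f_\ell$. The concept is \emph{feasible} if $\fmin_e\leq F_e\leq\fmax_e$ for all $e$, and
\[
\cost(\cL,f)=\dfix|\cL|+\cfix|f|+\sum_{e\in E}c_eF_e .
\]

\begin{definition}
The problem \LPAL{} asks for a feasible line concept of minimum cost $\OPT$. Its decision version asks whether $\OPT\leq\kappa$ for a given $\kappa$.
\end{definition}

\begin{lemma}\label{lem:trivial}
Operating each edge $e$ with $\fmin_e>0$ as a one-edge line of frequency $\fmin_e$ is an $(n-1)$-approximation. Moreover, $\OPT\geq\cfix D/n$.
\end{lemma}
\begin{proof}
Suppose there are $m^+$ such edges. The described concept is feasible and costs $\dfix m^++\cfix D+\sum_ec_e\fmin_e$. A line has at most $n-1$ edges, so every feasible concept satisfies $(n-1)|\cL|\geq m^+$ and $(n-1)|f|\geq D$, besides $F_e\geq\fmin_e$.
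\end{proof}

Let $\sigma$ be the largest integer with $2^\sigma\leq(\sigma+1)^{m+1}$, so that $\sigma=\cO(m\log(m+1))$. The next proof uses the exchange argument of Eisenbrand and Shmonin \cite{ES}.

\begin{lemma}\label{lem:small}
Every instance has an optimal line concept with $|f|\leq D$ and $|\cL|\leq\sigma$. In particular, the decision version of \LPAL{} is in NP.
\end{lemma}
\begin{proof}
Among the optimal concepts, minimize first $|f|$ and then $s=|\cL|$. Every line contains an edge with $F_e=\fmin_e$, since otherwise its frequency could be lowered. Summing the loads of these edges gives $|f|\leq D$.

For a subset of $\cL$, record its cardinality and the number of its lines through each edge. There are at most $(s+1)^{m+1}$ records. If $s>\sigma$, two distinct subsets $A,B$ have the same record. After removing their intersection, they are disjoint and nonempty. Subtract $\min_{\ell\in A}f_\ell$ from all frequencies in $A$ and add it to all frequencies in $B$. This preserves $|f|$ and all loads, and it removes a line, a contradiction.
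\end{proof}

\section{NP-hard cases}\label{sec:hard}

\begin{theorem}\label{thm:cactus}
The decision version of \LPAL{} is NP-complete, even if $\dfix=0$, $c_e\in\{0,1,2\}$ for all $e$, and $G$ is a subcubic graph whose only cycles are triangles. Such graphs have treewidth at most two.
\end{theorem}

\begin{theorem}\label{thm:w1}
The problem \LPAL{} is $\mathrm{W[1]}$-hard parameterized by pathwidth, even if $\dfix=0$, $c_e\in\{0,1,2\}$ for all $e$, and all numbers are encoded in unary. This remains true under either one of the further restrictions that $G$ is subcubic or that $\fmax\equiv1$.
\end{theorem}

We derive both theorems from one intermediate problem.

\begin{definition}
A \emph{sum system} has variables $z_j\in\{0,1\}$ with positive integer weights $a_j$, and equations $\sum_{j\in S_i}a_jz_j=B_i$. Here $S_i\neq\emptyset$, the $B_i$ are integers with $0\leq B_i\leq\sum_{j\in S_i}a_j$, and each variable occurs in one or two equations.
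\end{definition}

We generate the weights by repeated doubling, as is done for integer programs of small treewidth in \cite{GO}. The main point is that a triangle can double a difference of loads, because lines have to be simple.

\medskip\noindent\textbf{Gadgets.}
Our graph consists of vertex-disjoint gadgets joined by edges called \emph{links}. A \emph{terminal of load $P$} is a leaf whose edge has $\fmin=\fmax=P$. Edges without specified bounds have bounds $[0,U]$, where $U$ will be at least as large as every gadget parameter.
\begin{itemize}
\item A \emph{$P$-depot} is a vertex with one link, together with two adjacent terminals of load $P$.
\item A \emph{junction} is a vertex with an input link and an output link, together with an adjacent terminal of load~$1$.
\item A \emph{$P$-doubler} is a triangle $uvw$ with an input link at $u$, an output link at $v$, and a \emph{drain} link from $w$ to its own $P$-depot. The load of $uv$ is fixed to $\lfloor P/2\rfloor$, and that of $vw$ to $\lceil P/2\rceil$.
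\item An \emph{$R$-collector} is a path with one input link at each vertex, together with a terminal of load $R$ adjacent to its last vertex.
\end{itemize}
A line concept is \emph{closed} if it is feasible and both ends of every line are terminals. A \emph{piece} of a gadget is a simple path with at least two edges whose inner vertices lie in the gadget and whose first and last edges are links or terminal edges. The lines of a closed concept are made up of pieces that overlap in the links.

\begin{lemma}\label{lem:gadgets}
Every closed line concept has the following properties.
\begin{enumerate}[(a)]
\item The link of a depot has even load.
\item The loads of the two links of a junction differ by exactly one.
\item If the input, output and drain of a $P$-doubler have loads $x,y,r$, then $y+2r\geq P$. In case of equality, $(x,y)=(P-r,P-2r)$.
\item The inputs of an $R$-collector have total load at least $R$.
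\end{enumerate}
Conversely, the following nonnegative integer link loads are realized by multisets of pieces that respect the bounds inside the gadget: an even load $r\leq2P$ in (a); loads differing by one in (b); $(P-r,P-2r,r)$ with $r\leq P/2$ in (c); and loads with sum $R$ in (d), where every piece ends at the terminal.
\end{lemma}
\begin{proof}
(a) No line ends at the central vertex, so its three edges have even total load. Conversely, take $r/2$ pieces from the link to each terminal and $P-r/2$ pieces between the terminals.

(b) Exactly one piece joins the terminal to a link, and all others use both links. This also describes the realization.

(c) Charge each piece $1$ if it uses the output and a further $2$ if it uses the drain. There are six possible pieces, listed by their part inside the triangle:
\[
\begin{array}{l|cccccc}
\text{piece}&uv&uwv&uvw&uw&vw&vuw\\\hline
\text{charge}&1&1&2&2&3&3\\
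\text{number of edges in }\{uv,vw\}&1&1&2&0&1&1
\end{array}
\]
Summing over all pieces gives $y+2r\geq P$, with equality only if no piece of the last three types occurs. In that case there are $r$ pieces $uvw$, hence $\lfloor P/2\rfloor-r$ pieces $uv$ and $\lceil P/2\rceil-r$ pieces $uwv$. This gives the claimed loads and also their realization.

(d) Each of the $R$ pieces at the terminal uses an input. Conversely, route all input load to the terminal.
\end{proof}

\noindent\textbf{Construction.}
Consider a variable of weight $a$, and let $h\geq1$ be minimal with $2^h\geq a$. Put $\alpha_i=\lceil a/2^{h-i}\rceil$ for $0\leq i\leq h$. Then $\alpha_0=1$, $\alpha_h=a$ and $\tau_i:=2\alpha_i-\alpha_{i+1}\in\{0,1\}$. Let $P_0=4a+2h$ and $P_{i+1}=P_i-\tau_i$, so that $P_i\geq4a$ throughout.

An \emph{arm} has links $e_0,\dots,e_h$, where $e_i$ has bounds $[P_i-2\alpha_i,P_i]$. For $i<h$, the link $e_i$ is the input of a $P_i$-doubler. If $\tau_i=0$, the output of this doubler is $e_{i+1}$. If $\tau_i=1$, its output is the input of a junction whose output is $e_{i+1}$.

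The \emph{network} of a variable with two occurrences consists of two arms that share the link $e_0$, one arm at each end of it. For a variable with one occurrence, the second arm is replaced by a $P_0$-depot.

Let $Q_j$ be the value of $P_h$ for variable $j$. Equation $i$ is represented by an $R_i$-collector with $R_i=\sum_{j\in S_i}Q_j-2B_i>0$. For each $j\in S_i$, the last link of one arm of variable $j$ is an input of this collector, and every arm is used once. Let $U$ be the sum of the values $P_0$ over all variables. The resulting graph is subcubic.

Starting from $c\equiv0$, each doubler adds $1$ to the cost of its output and $2$ to the cost of its drain. Each collector adds $1$ to the cost of each of its inputs. Thus $c_e\in\{0,1,2\}$. Let $\beta$ be the sum of the parameters of all doublers and collectors, and let $T$ be the total load of all terminals. Set
\[
\dfix=0,\qquad \cfix=2(\beta+1),\qquad \kappa=(\beta+1)T+\beta .
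\]
The construction takes time polynomial in the binary length of the system.

\begin{lemma}\label{lem:system}
The sum system has a solution if and only if $\OPT\leq\kappa$.
\end{lemma}
\begin{proof}
Counted with multiplicity, each line end costs $\beta+1$, and a feasible concept has exactly $T$ ends at terminals. Its cost is therefore at most $\kappa$ if and only if it is closed and $\sum_ec_eF_e\leq\beta$.

Take such a concept. The inequalities in Lemma~\ref{lem:gadgets}(c) and (d) add up to $\sum_ec_eF_e\geq\beta$, so all of them are tight. Consider a variable. The drain of a first doubler has load $P_0-F_{e_0}$, which is even by (a). Hence $F_{e_0}=P_0-2z$ for some $z\in\{0,1\}$. We claim that in each arm of the variable
\begin{equation}\label{eq:arm}
F_{e_i}=P_i-2\alpha_iz\qquad(0\leq i\leq h).
\end{equation}
If this holds for $i$, the next doubler has output load $P_i-4\alpha_iz$ by (c). For $\tau_i=0$, this is the claim for $i+1$. For $\tau_i=1$, the junction changes the load by one, and $e_{i+1}$ has bounds $[P_i-4\alpha_i+1,P_i-1]$. So its load is the upper bound if $z=0$ and the lower bound if $z=1$, as claimed. Tightness of (d) now reads $\sum_{j\in S_i}(Q_j-2a_jz_j)=R_i$, which is equation $i$.

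Conversely, take a solution of the system. Prescribe the loads \eqref{eq:arm}, and give the doubler with input $e_i$ the drain load $2\alpha_iz\leq P_i/2$ and the output load $P_i-4\alpha_iz$. All depot links have even load, since $P_0$ is even. Lemma~\ref{lem:gadgets} realizes these loads in every gadget. On each link, match the pieces of the two sides arbitrarily. This produces walks that never reverse on a link.

A walk that enters a collector ends at its terminal. Hence each walk stays within the network of one variable and its at most two collectors. This subgraph becomes a tree when the gadgets are contracted, so the walk visits no gadget twice. It is therefore a simple path between terminals. We obtain a closed concept with $\sum_ec_eF_e=\beta$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:cactus}]
Solving a sum system with one equation is the NP-hard Subset Sum problem. For such a system, contracting the gadgets turns the whole graph into a tree, so the only cycles are the triangles of the doublers. The claim follows from Lemmas~\ref{lem:system} and~\ref{lem:small}.
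\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:w1}]
Deciding whether items of sizes $a_1,\dots,a_N$ fit into $k$ bins of capacity $B$ is W[1]-hard parameterized by $k$, even with unary numbers \cite{JKMS}. After discarding trivial instances and adding items of size one, we may assume $\sum_ia_i=kB$. Use variables $z_{ij}$ of weight $a_i$, the equation $\sum_ja_iz_{ij}=a_i$ for each item $i$, and the equation $\sum_ia_iz_{ij}=B$ for each bin $j$. This sum system is solvable exactly if the items fit. All numbers in the constructed instance are polynomial in the unary input length.

Order the variables lexicographically, and arrange the inputs of each collector in this order. The network of a variable is a chain of parts of bounded size, so it has bounded pathwidth. Concatenate the path decompositions of these networks, while keeping in the bag the current vertex of each bin collector and of the current item collector. This gives pathwidth $k+\cO(1)$ and proves the subcubic case.

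For the other case, replace each edge $e=uv$ by $\fmax_e$ internally disjoint $u$-$v$-paths of length two. On each of them, one edge costs $c_e$ and the other costs $0$. The edges of $\fmin_e$ of these paths get lower bound $1$, and the others get lower bound $0$. To each terminal of load $P$, attach $P$ new leaves by edges of cost $0$ and lower bound $1$. Set $\fmax\equiv1$, and keep $\cfix$ and $\kappa$. The pathwidth grows by at most one.

There are $T$ new leaves, so in a feasible concept of cost at most $\kappa$ all lines end at new leaves and the edge cost is at most $\beta$. Deleting these leaves and suppressing the midpoints gives a closed concept of the old instance with the same edge cost. Conversely, the lines of a closed concept can be distributed over the parallel paths and extended to the new leaves. Hence the two instances are equivalent.
\end{proof}

\section{Hardness of approximation}\label{sec:approx}

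We now show that the ratio in Lemma~\ref{lem:trivial} is optimal up to a constant factor.

\begin{theorem}\label{thm:linear}
There is a constant $\delta>0$ such that, unless $P=NP$, no polynomial-time algorithm approximates \LPAL{} with a ratio below $\delta n$ for all large $n$. This holds for every fixed pair $(\dfix,\cfix)\neq(0,0)$, even if $G$ is subcubic, $c\equiv0$ and $\fmax\equiv1$.
\end{theorem}

The theorem follows from a gap lemma. Its proof uses the exclusive-or gadget of Garey, Johnson and Tarjan \cite{GJT}, with a local count of defects in the spirit of Papadimitriou and Yannakakis \cite{PY}.

\begin{lemma}\label{lem:gap}
For some $\delta\in(0,1)$, the following two cases are NP-hard to distinguish. The input is a subcubic graph $G$ with two leaves $s,t$ and a matching $E^*$ of \emph{required} edges.
\begin{description}
\item[Yes:] Some $s$-$t$-line contains $E^*$.
\item[No:] Every family of edge-disjoint lines covering $E^*$ has at least $\delta n$ members.
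\end{description}
\end{lemma}
\begin{proof}
Consider formulas with $M$ clauses, each on three distinct variables, in which every variable occurs five times. Feige \cite{Feige} shows that for some $\epsilon_0>0$ it is NP-hard to distinguish satisfiable formulas from those where every assignment violates at least $\epsilon_0M$ clauses.

We apply the standard translation to \emph{constraints} that demand exactly one true literal out of three. A clause $\lambda_1\vee\lambda_2\vee\lambda_3$ becomes
\[
(\neg\lambda_1,y_1,y_2),\qquad(y_2,\lambda_2,y_3),\qquad(y_3,y_4,\neg\lambda_3)
\]
with new variables $y=(y_1,\dots,y_4)$. If all $\lambda_i$ are false, the outer constraints force $y_2=y_3=0$, and the middle one fails. If $\lambda_2$ is true, $y=(\lambda_1,0,0,\lambda_3)$ satisfies all three. If $\lambda_2$ is false and $\lambda_1$ is true, $y=(0,1,0,\lambda_3)$ does, and the remaining case is symmetric. Thus either all constraints can be satisfied, or at least $\epsilon_0M$ always fail. Every variable occurs at most five times.

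\emph{Construction.} Each occurrence of a literal in a constraint gets a \emph{switch}. It consists of two \emph{rails} $u_1u_2u_3u_4$ and $w_1w_2w_3w_4$, and the four required edges $u_iw_i$. A \emph{route} between two vertices is a path through a sequence of rails, with one edge before, between and after them. A route without rails is a single edge.

For each variable, join two new vertices $p,q$ by two routes, one for each truth value. The route of a value contains the $u$-rails of those occurrences of the variable that this value makes false. For each constraint, take new vertices $p,p',q',q$ and edges $pp'$, $qq'$. Add one route from $p$ to $q$ and two routes from $p'$ to $q'$. These three routes contain the $w$-rails of the three occurrences in the constraint, one each.

We call each of these variable and constraint structures a \emph{choice}, and regard all eight vertices of each switch it meets as belonging to it. Order the choices arbitrarily and join the vertex $q$ of each to the vertex $p$ of the next by a required edge. Attach $s$ to the first $p$ and $t$ to the last $q$ by required edges. The graph is subcubic, $E^*$ is a matching, and $n=\cO(M)$.

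\emph{Satisfiable formulas.} Follow the route of the assigned value for each variable, and the route of the true literal for each constraint. This meets exactly one rail of every switch. Replace the rail $u_1u_2u_3u_4$ by the detour $u_1w_1w_2u_2u_3w_3w_4u_4$, and treat $w$-rails symmetrically. The result is an $s$-$t$-line containing $E^*$.

\emph{Unsatisfiable formulas.} Take edge-disjoint lines covering $E^*$. Call a vertex \emph{clean} if no line ends there. As $G$ is subcubic, a clean vertex has either no used edge or exactly two, and these belong to one line. In particular, no cycle of used edges has only clean vertices.

Consider a switch whose vertices are clean. Each of them has exactly one used edge besides its required edge. Hence the five route edges meeting a rail are alternately used and unused. Call the rail \emph{active} if the first, third and fifth are used. Two active rails would give the used cycle $u_2u_3w_3w_2$, and two inactive rails the used cycle $u_1u_2w_2w_1$. So exactly one rail is active, and the used edges in the switch form the corresponding detour.

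Now consider a choice whose vertices are clean. Call a route active if its first edge is used. Then all its rails are active and its last edge is used, whereas an inactive route has only inactive rails. The vertex $p$ has exactly one used edge besides its required edge, so a variable has exactly one active route. In a constraint, the two routes between $p'$ and $q'$ cannot both be active, as they would form a clean used cycle. Thus one of them is active exactly if $pp'$ is used, and again exactly one route is active.

Give each variable with a clean choice the value of its active route, and set the others arbitrarily. Suppose that the choices of a constraint and of its three variables are clean. An occurrence in the constraint is true exactly if its $u$-rail is inactive, that is, if its $w$-rail is active. So the constraint is satisfied.

A vertex belongs to at most one variable choice and at most one constraint choice. Each unclean vertex therefore accounts for at most six violated constraints. Hence at least $\epsilon_0M/6$ vertices are unclean, and there are at least $\epsilon_0M/12=\Omega(n)$ lines.
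\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:linear}]
In the graph of Lemma~\ref{lem:gap}, let $\fmin$ be $1$ on $E^*$ and $0$ elsewhere, and let $\fmax\equiv1$, $c\equiv0$. The feasible concepts are the edge-disjoint covers of $E^*$, and each line costs $\dfix+\cfix$. A ratio below $\delta n$ thus distinguishes the two cases. Graphs of bounded size are handled by enumeration.
\end{proof}

Without upper bounds, we combine Lemma~\ref{lem:gap} with the edge substitution of \cite{HSS22}. The gap then grows exponentially in the number of substitutions, as in the self-improvement argument for longest paths of Karger, Motwani and Ramkumar \cite{KMR}.

\begin{theorem}\label{thm:infty}
Let $\epsilon\in(0,1)$. Unless every problem in NP has a quasi-polynomial algorithm, no polynomial-time algorithm approximates \LPAL{} within $2^{(\log n)^{1-\epsilon}}$. This holds even if $G$ is subcubic, $\dfix=0$, $c\equiv0$, $\fmin_e\in\{0,1\}$ for all $e$, and $\fmax\equiv\infty$.
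\end{theorem}
\begin{proof}
Take $G$ from Lemma~\ref{lem:gap} with $n\geq6/\delta$, and let $R=|E^*|\leq n/2$. Put $G_1=G$. To obtain $G_{j+1}$, replace each required edge $uv$ of $G$ by a copy of $G_j$ whose leaves $s,t$ are identified with $u,v$. By induction, $G_j$ is subcubic and has $R^j$ required edges and $N\leq n^j$ vertices. Let $\cfix=1$, and let $\fmin$ indicate the required edges. In the Yes case, substituting the $s$-$t$-line into itself shows that $\OPT=1$.

In the No case, let $\rho_j$ be the largest number of required edges on one line of $G_j$. A line attaining $\rho_1$, together with $R-\rho_1$ one-edge lines, is an edge-disjoint cover of $E^*$. Hence $1+R-\rho_1\geq\delta n$, and so
\[
\rho_1+2\leq R-\delta n/2\leq(1-\delta)R .
\]
Consider a line of $G_{j+1}$ and its maximal nontrivial subpaths inside copies of $G_j$. Except for at most two at the ends of the line, each of them joins the two attachment vertices of its copy. Deleting the exceptional subpaths and replacing the others by the corresponding required edges gives a path in $G$. So there are at most $\rho_1+2$ subpaths, and $\rho_{j+1}\leq(\rho_1+2)\rho_j$. On $G_j$ this gives $\OPT\geq R^j/\rho_j\geq(1-\delta)^{-j}$.

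Choose $j=\lceil(\log n)^{1/\epsilon}\rceil$. Then $N$ is quasi-polynomial in $n$, and $\log N\leq j^{1+\epsilon}$. Hence $(\log N)^{1-\epsilon}\leq j^{1-\epsilon^2}=o(j)$, so the stated ratio distinguishes the two cases for large $n$.
\end{proof}

\section{Optimal line planning for trees}\label{sec:trees}

\begin{theorem}\label{thm:trees}
If $G$ is a tree and $\dfix=0$, an optimal line concept with $\cO(n)$ lines can be computed with $\cO(n^2\log^2n)$ arithmetic operations, for arbitrary $\fmin$ and $\fmax$.
\end{theorem}

\noindent\textbf{Intuition.}
In a tree, every walk that never reverses is a line. It thus suffices to decide how many vehicles turn from each edge into each adjacent edge. This is a generalized matching problem in the sense of Edmonds and Johnson \cite{EJ}, and it can be given linear size.

\medskip
A \emph{turn system} consists of integers $x_e\in[\fmin_e,\fmax_e]$ for all edges and integers $y_{ee'}\geq0$ for all unordered pairs of adjacent edges, such that
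\begin{equation}\label{eq:turn}
z_{v,e}:=x_e-\sum_{e'\ni v,\ e'\neq e}y_{ee'}\geq0\qquad\text{for all }v\in e\in E .
\end{equation}
Its cost is $\sum_e\omega_ex_e-\cfix\sum y_{ee'}$, where $\omega_e=c_e+\cfix$.

\begin{lemma}\label{lem:turn}
Let $G$ be a subcubic tree and $\dfix=0$. Every feasible line concept gives a turn system of the same cost. Every turn system can be converted, with $\cO(n^2)$ operations, into a feasible line concept of the same cost with $\cO(n)$ lines.
\end{lemma}
\begin{proof}
Given a concept, let $x_e=F_e$, and let $y_{ee'}$ be the total frequency of the lines containing both $e$ and $e'$. The costs agree because a line has one more edge than it has turns.

Conversely, suppose $x\neq0$. Take a leaf $v$ of the forest $\{e:x_e>0\}$ and its edge $e$ in this forest. Then $z_{v,e}=x_e>0$. Walk along $e$. On reaching a vertex $w$ by an edge $e'$, stop if $z_{w,e'}>0$. Otherwise \eqref{eq:turn} gives another edge $e''$ at $w$ with $y_{e'e''}>0$, and we continue along it. The walk never reverses, so it stops and forms a line $\ell$.

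Give $\ell$ as its frequency the minimum of the two $z$-values at its ends and the $y$-values of its turns. Subtract this number from these values and from $x$ on $\ell$. This preserves \eqref{eq:turn} and nonnegativity, and it makes one of the $\cO(n)$ values $y,z$ zero. After $\cO(n)$ rounds of $\cO(n)$ operations we reach $x=0$. The lines found have the original loads and turns.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:trees}]
Replace each vertex of degree $d>3$ by a path on $d$ vertices, each of which receives one of the original edges. The new edges have cost $0$ and bounds $[0,\infty]$. Every old line extends to a new line of the same cost. Contracting the new edges turns every new line into an old line of the same cost, or into a single vertex, which we discard. So we may assume that $G$ is subcubic. Put $l_e=\fmin_e$. By Lemma~\ref{lem:small}, we may replace $\fmax_e$ by $u_e=\min\{\fmax_e,D\}$.

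We build a weighted graph $H$ of size $\cO(n)$ with node capacities $b$. For each edge $e=vw$, it contains a path
\[
(v,e),\quad e_v,\quad e_w,\quad(w,e)
\]
whose three edges have weight $\omega_e$. The two outer nodes have capacity $u_e$, and the two inner nodes have capacity $u_e-l_e$. For distinct edges $e,e'$ at $v$, we add a \emph{turn edge} of weight $\cfix$ between $(v,e)$ and $(v,e')$. A \emph{$b$-matching} assigns nonnegative integer multiplicities to the edges so that the sum at each node is at most its capacity. Let $W=\sum_e\omega_e(2u_e-l_e)$.

Given a turn system, give the turn edges the multiplicities $y_{ee'}$. Give the path of $e$ the multiplicities $u_e-x_e$, $x_e-l_e$, $u_e-x_e$. By \eqref{eq:turn} this is a $b$-matching, and its weight is $W$ minus the cost of the system.

Conversely, take a $b$-matching, and let $s\leq s'$ be the multiplicities of the outer edges on the path of $e$. Put $x_e=u_e-s\in[l_e,u_e]$, and read $y$ from the turn edges. The capacities of the outer nodes imply \eqref{eq:turn}. The middle edge has multiplicity at most $u_e-l_e-s'$, so the path has total multiplicity at most $2u_e-l_e-x_e$. Hence the system costs at most $W$ minus the weight of the matching.

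A maximum-weight $b$-matching therefore gives an optimal turn system, and Lemma~\ref{lem:turn} gives an optimal concept. To find the matching, take two copies of $H$ and join corresponding nodes by edges of weight $0$. The perfect $b$-matchings of this graph, which meet all capacities with equality, restrict to $b$-matchings in both copies. Any $b$-matching of $H$, used in both copies, extends to a perfect one. So a maximum-weight perfect $b$-matching restricts to an optimum of $H$. Gabow's algorithm \cite{Gabow} finds it with $\cO(N\log N\,(M+N\log N))$ operations on a graph with $N$ nodes and $M$ edges. Here $N,M=\cO(n)$.
\end{proof}

\section{Line planning for bounded treewidth}\label{sec:tw}

\begin{theorem}\label{thm:tw}
There is a function $g(k)=(k+1)^{\cO(k)}$ with the following property. If $G$ has treewidth at most $k$ and $\dfix=0$, then one can compute
\begin{enumerate}[(a)]
\item an optimal line concept with $(D+2)^{g(k)}\,n$ arithmetic operations, where $D=\sum_e\fmin_e$;
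\item for every $\epsilon\in(0,1]$, a feasible line concept of cost at most $(1+\epsilon)\OPT$ with $(n/\epsilon)^{g(k)}$ arithmetic operations.
\end{enumerate}
\end{theorem}

\noindent\textbf{Intuition.}
A dynamic program only needs to know how many lines meet a bag in each possible way. Counting path types in this manner is also the basis of \cite{HSS23,FMMR}. To handle large frequencies, we operate lines in bundles of $q$ vehicles and cover what is missing by one-edge lines. Lemma~\ref{lem:small} shows that little is missing. To account for these repairs exactly, we let the program work with arbitrary cost functions of the loads.

\begin{lemma}\label{lem:dp}
Let $G$ have treewidth at most $k$, let $K\geq0$ be an integer and $\gamma\geq0$, and let $h_e\colon\{0,\dots,K\}\to\mathbb{Q}_{\geq0}\cup\{\infty\}$ for $e\in E$. For a multiset $\mathcal P$ of lines, let $y_e$ be the number of its members containing $e$. A multiset of at most $K$ lines minimizing $\gamma|\mathcal P|+\sum_eh_e(y_e)$ can be found with $(K+2)^{(k+1)^{\cO(k)}}n$ operations.
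\end{lemma}
\begin{proof}
In time $2^{\cO(k^3)}n$, compute a nice tree decomposition of width at most $k$ with $\cO(kn)$ nodes \cite{Bod,book}. Its root and leaves have empty bags. Each inner node introduces a vertex, introduces an edge, forgets a vertex, or joins two children with the same bag. Every edge is introduced exactly once. For a node $t$ with bag $B_t$, let $V_t$ and $E_t$ be the vertices and edges introduced in its subtree.

A \emph{fragment} at $t$ is a set $P\subseteq E_t$ such that $(V_t,P)$ is acyclic, has maximum degree at most two, and has at most two vertices of degree one outside $B_t$. The fragments at the root are the empty set and the lines. All edges at vertices of $V_t\setminus B_t$ lie in $E_t$, so a fragment restricts to a fragment at each child.

The \emph{signature} of a fragment records the degrees of the bag vertices, the partition of $B_t$ by connected components, and the number of vertices of degree one outside $B_t$. There are at most $s=3^{k+2}(k+1)^{k+1}$ signatures. The signatures at the children determine whether a combination is a fragment, and what its signature is:
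\begin{itemize}
\item An introduced vertex has degree zero and forms a new class.
\item An introduced edge may be omitted. It may be added if its ends have degree at most one and lie in different classes, which are then merged.
\item A forgotten vertex of degree one increases the counter, which must not exceed two.
\item At a join, degrees and counters are added and must not exceed two. Form a bipartite multigraph on the classes of the two partitions, with one edge for each bag vertex. The union of the fragments is acyclic exactly if this multigraph is, and its components give the new partition.
\end{itemize}
A \emph{rule} at $t$ is an admissible choice of child signatures, together with the decision about the edge if $t$ introduces one. There are at most $s^2$ rules.

For each vector $\mu$ of signature counts with sum $K$, let $A_t(\mu)$ be the minimum of
\[
\sum_{e\in E_t}h_e\bigl(|\{i:e\in P_i\}|\bigr)
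\]
over all fragments $P_1,\dots,P_K$ at $t$ with these counts. At a leaf, all fragments are empty and the value is zero. At an inner node, enumerate the at most $(K+1)^{s^2}$ multisets of $K$ rules. Such a multiset determines the counts at $t$ and at its children, and the number $y$ of fragments using an introduced edge $e$. Its value is the sum of the table entries of the children, plus $h_e(y)$ if $e$ is introduced.

Then $A_t(\mu)$ is the least value of a multiset of rules producing $\mu$. Indeed, every tuple of fragments gives such a multiset by restriction. Conversely, optimal tuples at the children can be reordered independently and combined as the rules prescribe.

At the root, add $\gamma$ times the number of fragments with counter two, take the minimum, and recover the lines by backtracking.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:tw}]
For an integer $q\geq1$, apply Lemma~\ref{lem:dp} with $K=\lfloor D/q\rfloor$, $\gamma=q\cfix$ and
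\[
h_e(y)=\begin{cases}
c_e\max\{qy,\fmin_e\}+\cfix\max\{0,\fmin_e-qy\}&\text{if }qy\leq\fmax_e,\\
\infty&\text{otherwise.}
\end{cases}
\]
Given a multiset of finite value, operate each member with frequency $q$. Wherever $qy_e<\fmin_e$, add the one-edge line $e$ with frequency $\fmin_e-qy_e$. This concept is feasible, and its cost equals the value of the multiset.

To bound the minimum value, take an optimal concept $(\cL,f)$ as in Lemma~\ref{lem:small}. Let $\mathcal P$ contain $\lfloor f_\ell/q\rfloor$ copies of each $\ell\in\cL$. Then $q|\mathcal P|\leq|f|\leq D$, so $|\mathcal P|\leq K$. Moreover, $\max\{qy_e,\fmin_e\}\leq F_e\leq\fmax_e$ for all $e$. Each of the at most $\sigma$ lines loses a frequency of at most $q-1$ on fewer than $n$ edges. Hence
\[
\sum_e\max\{0,\fmin_e-qy_e\}\leq\sum_e(F_e-qy_e)\leq\sigma n(q-1),
\]
and the computed concept costs at most $\OPT+\cfix\sigma n(q-1)$.

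Taking $q=1$ proves (a). For (b), take $q=1+\lfloor\epsilon D/(\sigma n^2)\rfloor$. The error is at most $\epsilon\cfix D/n\leq\epsilon\OPT$ by Lemma~\ref{lem:trivial}, and $K\leq\sigma n^2/\epsilon$ is polynomial in $n/\epsilon$.
\end{proof}

Unless $\mathrm{FPT}=\mathrm{W[1]}$, neither running time can be improved to a computable function of $k$ times a polynomial of fixed degree. For (a), this is Theorem~\ref{thm:w1}. For (b), note that the instances in its proof have integer costs and a polynomially bounded threshold $\kappa$, so $\epsilon=1/(\kappa+1)$ decides them.

\section{Conclusion and outlook}

Assuming $P\neq NP$, no polynomial-time algorithm for general networks improves on the guarantee of one-edge lines by more than a constant factor. Under the same assumption and for $\dfix=0$, a treewidth bound $k$ makes the problem polynomial exactly if $k\leq1$. For every larger fixed $k$, it is only weakly NP-hard and has an FPTAS. We leave the following questions open.
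\begin{itemize}
\item Is \LPAL{} with $\dfix=0$ still NP-hard for treewidth two if $c\equiv0$?
\item What is the best approximation ratio for $\dfix=0$ and $\fmax\equiv\infty$?
\item Can the exponent in Theorem~\ref{thm:tw} be made polynomial in $k$?
\item Does bounded treewidth permit a constant ratio when $\dfix>0$?
\end{itemize}

\end{document}
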